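# A Distributed Ellipsoid Algorithm with Gaussian Cuts: Uncertain Convex Feasibility in Õ(d^{2/3}) Network Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract**—Each of $n$ processors knows one uncertain convex constraint on a decision in $\mathbb R^d$, and all must agree on a feasible point over a directed, time-varying network. Cutting-plane methods need on the order of $d$ or more floodings of the network, here called sweeps. We show that $d^{2/3}\operatorname{polylog}(ndR/(r\delta))$ sweeps suffice, with probability $1-\delta$, for arbitrary closed convex constraints. The feasible set is assumed to contain a ball of radius $r$ lying inside a known ball of radius $R$. Processors share a round counter and know a bound on the flooding time. Local computation is unrestricted, and the message length is polynomial in $d$ and the same logarithm. The algorithm replaces hyperplane cuts by Gaussian measures placed in the processors' dual cones. It rests on a geometric inequality for convex cones with a loss of order $d^{1/4}$, which is sharp up to logarithmic factors.

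## I. INTRODUCTION

In a large network, the running time of a feasibility algorithm is governed by how often information must cross the network. We call one such crossing a *sweep*. Chamanbaz, Notarstefano and Bouffanais [9] gave a distributed ellipsoid algorithm for convex constraints with arbitrary dependence on the uncertainty. It builds on the constraint-exchange methods of [7], [22] and works on directed, time-varying graphs. It may perform $O(d^2\ln(R/r))$ updates, and each update may cost a sweep.

Stronger cutting-plane methods reduce the dependence on $d$ to nearly linear [24], [25]. Sampling methods for linear programs have the same dependence [1]. Interior-point methods are sublinear in two situations. Summing the agents' universal barriers [21] gives about $\sqrt{nd}$ iterations, which helps only if $n<d$. For polytopes, the method of Lee and Sidford [16] needs about $\sqrt d$ iterations and has distributed and streaming versions [11], [17]. That bound carries a power of the logarithm of the number of facets. A robust feasible set can be any convex body, and approximating it may require exponentially many facets. Finally, parallel smoothing methods [6], [8] depend polynomially on the inverse accuracy.

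This paper shows that $\tilde O(d^{2/3})$ sweeps suffice for arbitrary convex sets whose intersection is strictly feasible. Here $\tilde O$ hides a fixed power of $\ln(ndR/(r\delta))$. To our knowledge, no published bound for this problem is sublinear in $d$ and polylogarithmic in both $n$ and $R/r$. The gain over cutting planes is polynomial whenever that logarithm is $d^{o(1)}$. The result concerns communication: messages have polynomial length, rounds are synchronized, and local computation is not charged.

The agents minimize the sum of squared distances to their constraints, averaged over a Gaussian distribution. The covariance ellipsoid of this Gaussian shrinks in many directions at once. A dual certificate, stored in private pieces, prevents it from collapsing along feasible directions. The main new step, Theorem 1, converts the averaged curvature of an agent's constraint into such pieces.

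Several ingredients are borrowed. The centering step is a version of ball-oracle acceleration [8]. The pieces are moved by exponential tilting, as in the entropic barrier [5] and its strong self-concordance [15]. They are combined by a fixed point modeled on Lewis weights [10], [16]. The proof of Theorem 1 uses a split by dimension as in [23] and the log-Laplace volume argument of [13].

Section II states the problem and the cited tools. Section III describes the algorithm, and Section IV analyzes it. Section V shows that Theorem 1 is sharp, and Section VI concludes.

## II. PROBLEM FORMULATION AND PRELIMINARIES

In each round, every agent broadcasts one message to its current out-neighbors.

**Assumption 1 (Communication):** The agents have a common round counter. They know $n$ and an integer $D$ such that flooding from any agent, started at any time, reaches all agents within $D$ rounds.

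If the union of any $L$ consecutive graphs is strongly connected, as in [9], one may take $D=nL$. A sweep consists of $D$ rounds. The problem is

$$\text{find }\theta\in\Theta=\bigcap_{i=1}^n\Theta_i,\qquad \Theta_i=\bigcap_{q\in\mathbb Q}\Theta_i(q)\subset\mathbb R^d, \tag{1}$$

where only agent $i$ knows $\Theta_i$.

**Assumption 2 (Convexity and strict feasibility):** Every $\Theta_i(q)$ is closed and convex. For known $R\ge r>0$, the set $\Theta\cap\mathcal B(0,R)$ contains a ball $\mathcal B(\theta^*,r)$.

*Notation.* Rescale so that $R=1$. Put $\rho=1/r$, $m=d+1$ and, for a failure probability $\delta\in(0,1)$,

$$\Lambda=C_0\ln(2nd\rho/\delta),\qquad \varepsilon_0=(m\Lambda)^{-C_1}.$$

The symbols $c,C$ denote positive absolute constants. We choose $C_1$ large, and then $C_0$ large. A quantity is *negligible* if it is at most $\varepsilon_0^{c}(m\Lambda)^{C}$, with $c,C$ independent of $C_0,C_1$. It is then smaller than any prescribed inverse power of $m\Lambda$. In particular, $e^{-\Lambda}$ is negligible. The letter $g$ denotes a standard Gaussian vector. The volume radius $\operatorname{vrad}(A)$ is the radius of the Euclidean ball with the same dimension and volume as $A$.

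*Sums.* Flooding computes a minimum in one sweep, and sums can be estimated from minima [20]. If agent $i$ draws an exponential variable of rate $a_i\ge0$, the minimum is exponential with rate $\sum_i a_i$. Running $C\Lambda/\varepsilon_0^2$ copies in parallel estimates the sum with relative error $\varepsilon_0$, except with probability $e^{-2\Lambda}$. Signed numbers, vectors and matrices are handled entrywise through positive and negative parts. All agents obtain the same estimate, which we mark by a hat.

*Conic form.* Let $\Theta_i'=\{\theta:|\theta|\le1,\ \mathcal B(\theta,r/2)\subset\Theta_i\}$, and define

$$\mathcal K_i=\{t(\theta,1):t\ge0,\ \theta\in\Theta_i'\}\subset\mathbb R^m,\qquad \mathcal K=\bigcap_i\mathcal K_i .$$

Each $\mathcal K_i$ is *proper*: closed, convex, pointed and with nonempty interior. So is its dual $\mathcal K_i^*=\{u:\langle u,v\rangle\ge0\ \ \forall v\in\mathcal K_i\}$. It suffices to find $z=(y,t)\neq0$ with

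$$\operatorname{dist}(z,\mathcal K_i)\le |z|/(16\rho)\quad\text{for all }i. \tag{2}$$

Indeed, take $|z|=1$ and let $t'(\theta',1)$ be the nearest point of $\mathcal K_i$. Then $t\ge1/2$ and $|y-t\theta'|\le r/8$, so $y/t$ is within $r/4$ of $\Theta_i'$. Fix an $r/4$-net $\mathcal N$ of $\mathcal B(0,2)$ with $|\mathcal N|\le(17\rho)^d$. The point of $\mathcal N$ nearest to $y/t$ belongs to $\Theta$.

*Cited tools.* We use the Rogers–Shephard and Blaschke–Santaló inequalities [4], and the following facts.

**(F1)** For a compact, convex, origin-symmetric $Z\subset\mathbb R^m$,
$$\mathbb E\max_{z\in Z}\langle z,g\rangle\le C\ln^2m\ \max_F\sqrt{\dim F}\,\operatorname{vrad}(P_FZ),$$
where $P_F$ is the orthogonal projection onto a nonzero subspace $F$. This follows from the Milman–Pisier theorem [19] in the form given in [18].

**(F2)** Let $X$ be log-concave in dimension at most $m$, with mean $b$ and covariance $V$, and supported in a closed convex set $A$.

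- (a) $b+V^{1/2}\mathcal B(0,1)\subset A$. Equivalently, the standard deviation of a nonnegative log-concave variable is at most its mean [12].
- (b) If $V\succ0$, the gauge of $A-b$ satisfies $\mathbb E\|V^{1/2}g\|_{A-b}\le C\ln^Cm$. This is the $M$-estimate of Bizeul and Klartag [2]. Its forms for convex bodies and for log-concave measures are equivalent through Ball's bodies [4].
- (c) If $b=0$ and $V=I$, then $\operatorname{Var}(X^T\Delta X)\le C\ln m\,\|\Delta\|_F^2$ for symmetric $\Delta$, by Klartag's bound on the Poincaré constant [14].
- (d) If $X$ is a Gaussian with covariance $S$ conditioned on $A$, then $V\preceq S$ [3].

**(F3)** A nonnegative sublinear function $N$ with $\mathbb EN(g)=\ell$ is $\sqrt{2\pi}\,\ell$-Lipschitz. Gaussian concentration therefore gives $\mathbb P\{N(g)>Ct\ell\}\le e^{-t^2}$ for $t\ge1$.

## III. DISTRIBUTED ELLIPSOID METHOD WITH GAUSSIAN CUTS

The agents share a center $x\in\mathbb R^m$ and a matrix $\hat M\succ0$, which defines their candidate ellipsoid. Let $f_i=\frac12\operatorname{dist}(\cdot,\mathcal K_i)^2$, and define

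$$\Psi_i(x,\Sigma)=\mathbb Ef_i(x+\Sigma^{1/2}g),\qquad H_i=\nabla_x^2\Psi_i,\qquad \Psi=\sum_i\Psi_i,\qquad H=\sum_iH_i .$$

The function $\Psi$ is convex in $x$. It satisfies $\partial\Psi/\partial\Sigma=H/2\succeq0$ and $\Psi(tx,t^2\Sigma)=t^2\Psi(x,\Sigma)$ for $t>0$. The algorithm decreases $\Psi(x,\hat M^{-1})$.

In *local coordinates*, primal vectors are multiplied by $\hat M^{1/2}$ and dual vectors by $\hat M^{-1/2}$, so that $\hat M=I$. There the field $u_i(g)=-\nabla f_i(x+g)$ takes values in $\mathcal K_i^*$. Gaussian integration by parts gives

$$\mathbb Eu_i=-\nabla\Psi_i,\qquad \mathbb E[u_ig^T]=-H_i. \tag{3}$$

The next theorem says that the affine part of such a field, suitably contracted, still lies in the cone.

**Theorem 1 (Gaussian cut):** Let $Q\subset\mathbb R^m$ be a proper cone, $m\ge2$, and let $\zeta\in(0,1/2)$. Let $u:\mathbb R^m\to Q$ be measurable with $\mathbb E|u(g)|^2\le1$, and put $G=\mathbb E[u(g)g^T]$. There is $b\in Q$ with $|b-\mathbb Eu|\le\zeta$ and

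$$\mathbb P\{b+Gg/\kappa\in Q\}\ge1-\zeta,\qquad \kappa=\kappa(m,\zeta)=Cm^{1/4}\ln^C(m/\zeta).$$

The proof is in Section IV.

A *piece* consists of a weight $w_j>0$ and a Gaussian measure conditioned on the dual cone of the agent who holds it. The Gaussian has a fixed, possibly singular, covariance $S_j$. Write $b_j$ and $V_j$ for the mean and covariance after conditioning. By exponential tilting, which only translates the underlying Gaussian, the holder can move $b_j$ to any point in the relative interior of the support.

The pieces define a dual vector $s=\sum_jw_jb_j$ and a matrix $M\succ0$, the solution of

$$M=\mathcal A(M),\qquad \mathcal A(M)=\sum_jw_jM^{1/2}\ln\!\big(I+M^{-1/2}V_jM^{-1/2}\big)M^{1/2}. \tag{4}$$

We will show that $\|v\|_M:=\sqrt{v^TMv}\le\langle s,v\rangle$ for all $v\in\mathcal K$. The algorithm keeps $\hat M$ close to $M$, and adds pieces while keeping $s$ almost constant.

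Set $p(V)=V(I+V)^{-1}$ and, with $c$ small,

$$\beta=c/\Lambda,\quad \gamma=\beta/\sqrt m,\quad \kappa=\kappa(m,e^{-8\Lambda}),\quad T=\kappa\Lambda^3,\quad J=\lceil3\Lambda\rceil .$$

---

**Algorithm 1** Distributed Ellipsoid Algorithm with Gaussian Cuts

**Input:** $\Theta_i,n,D,R,r,\delta$

**Output:** $\theta_{\rm sol}$

**Initialization:** Set $x=0$. Create one public piece of weight $1$, namely $N((0,10\sqrt m),I)$ conditioned on $\{(y,t):|y|\le t\}$. This cone lies in every $\mathcal K_i^*$. All agents track this piece and count it once in each sum. Set $\hat M=M$.

**Evolution:**

(i) **Verification.** Let $a$ be a longest semi-axis of $\{z:z^T\hat Mz\le1\}$, and let $z$ be the longer of $x\pm a$. Check (2) by flooding. If it holds, return the corresponding point of $\mathcal N$. Otherwise pass to local coordinates.

(ii) **Centering.** Replace $x$ by the output of the procedure in Lemma 2. If it reports *descent*, go to (i).

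(iii) **Scaling.** Estimate $\Psi,\nabla\Psi,H$ at $(x,I)$. If $\operatorname{tr}\hat H\le\hat\Psi$, replace $x$ by $x/\sqrt{1+\gamma}$ and go to (i).

(iv) **Cut.** Put $h=\|\hat H\|_F$ and $\lambda_l=2^{-l}h$.

- Estimate $N=\sum_jw_jp(V_j)$ and $\xi=-(J+1)\beta\kappa\nabla\Psi/h$. Move the mean of every existing piece by $-p(V_j)\hat N^{-1}\hat\xi$.
- Agent $i$ applies Theorem 1 to $u_i$, scaling the field to meet the hypothesis and then scaling back. Call the resulting center $b^i$.
- For $l=0,\dots,J$, let $\Pi_{il}$ be the spectral projection of $H_i$ for $[\lambda_l,2\lambda_l)$. Agent $i$ creates a piece of weight $\beta2^{-l}$ from $N(\kappa b^i/\lambda_l,\Pi_{il})$, conditioned on $\mathcal K_i^*$. If $\Pi_{il}=0$, this is a point mass.
- Apply $\hat M\leftarrow\hat{\mathcal A}(\hat M)$ a total of $\lceil C\Lambda^2\rceil$ times. Go to (i).

---

All agents stop with failure once the sweep bound of Theorem 2 is exceeded. An agent that cannot execute a step rejects every later verification.

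**Remark 1 (Communication load):** The pieces are never transmitted. Messages carry only verification votes and the data needed to estimate sums of scalars, vectors and $m\times m$ matrices. They are polynomially longer than the messages of [9].

**Remark 2 (Synchronization):** Agents need neither identifiers nor out-degrees. They do count rounds throughout the run, whereas [9] counts rounds only in its stopping rule.

## IV. ANALYSIS OF THE ALGORITHM

**Theorem 2 (Convergence and properties of the solution):** Let Assumptions 1 and 2 hold, and let local computation be unrestricted.

(i) If Algorithm 1 returns a point, all agents return the same point, and it belongs to $\Theta$.

(ii) With probability at least $1-\delta$, it returns a point within $d^{2/3}\Lambda^{C}$ sweeps.

(iii) Every message has at most $(d\Lambda)^{O(1)}$ bits.

(iv) Let $\varepsilon\in(0,1)$, and let $q$ be random, with measurable violation events. Suppose each agent replaces $\Theta_i$ by the intersection of $\Theta_i(q)$ over its own $\lceil(d\ln(17\rho)+\ln(1/\delta))/\varepsilon\rceil$ independent samples. With probability at least $1-2\delta$, the algorithm returns within the same bound a point satisfying
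$$\mathbb P\Big\{q:\theta_{\rm sol}\notin\bigcap_i\Theta_i(q)\Big\}\le\varepsilon .$$

We first prove Theorem 1 and three lemmas.

### A. Proof of Theorem 1

Call a pair $(b,A)\in Q\times\mathbb R^{m\times m}$ *admissible* if $\mathbb P\{tb+Ag\notin Q\}\le e^{-t^2}$ for all $t\ge1$. For $x\in\operatorname{int}Q^*$, let

$$U_x=\{v\in Q:\langle v,x\rangle\le1\},\qquad N_x(y)=\max_{v\in U_x}\langle v,y\rangle .$$

*Claim.* Let $B$ be any $m\times m$ matrix and $\ell=\mathbb EN_x(Bg)$. There is an admissible pair with $\langle b,x\rangle\le1$ and $\langle A,B\rangle\ge\ell/\kappa_0$, where $\kappa_0=Cm^{1/4}\ln^Cm$.

We may assume $\ell>0$. Apply (F1) to $B^T(U_x-U_x)$, followed by the Rogers–Shephard inequality. This gives a subspace $F$ of some dimension $k$ such that, with $\pi=P_FB^T$ and $P=\pi U_x$,

$$\varrho:=\operatorname{vrad}(P)\ge\frac{c\,\ell}{\sqrt k\,\ln^2m}. \tag{5}$$

We construct two admissible pairs. For the first, choose $b\in U_x$ with $|B^Tb|\ge\varrho$. Put $e=B^Tb/|B^Tb|$ and $A=be^T/2$. This pair is admissible, and $\langle A,B\rangle\ge\varrho/2$.

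For the second, let $X$ be uniform on $U_x$. Define $\mathcal L(\xi)=\ln\mathbb Ee^{\langle\xi,\pi X\rangle}$ for $\xi\in F$, and let $\mathcal L^*\ge0$ be its Legendre transform. For $v\in U_x$, the subset $(v+U_x)/2$ has probability $2^{-m}$. Jensen's inequality on this subset gives

$$\mathcal L(\xi)\ge\langle\xi,\pi(v+\mathbb EX)/2\rangle-m\ln2 .$$

Hence $\mathcal L^*\le m$ on $P'=(P+\pi\mathbb EX)/2$.

The average over $y_0\in P'$ of the volume of $Y=(P'-y_0)\cap(y_0-P')$ is $2^{-k}\operatorname{vol}(P')$. So we can fix $y_0$ with $\operatorname{vrad}(Y)\ge\varrho/4$. For $y\in y_0+Y/2$ and $y'\in Y$, convexity gives $\langle\nabla\mathcal L^*(y),y'/2\rangle\le m$. Thus $\nabla\mathcal L^*$ maps $y_0+Y/2$ injectively into $2mY^\circ$, where $Y^\circ$ is the polar of $Y$. The Blaschke–Santaló inequality gives $\operatorname{vrad}(Y^\circ)\le4/\varrho$. Comparing volumes, some $y$ satisfies

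$$(\det\nabla^2\mathcal L^*(y))^{1/k}\le\frac{8m/\varrho}{\varrho/8}=\frac{64m}{\varrho^2}.$$

Tilt $X$ so that $\pi X$ has mean $y$. Let $b\in\operatorname{int}U_x$ and $V$ be the mean and covariance of the tilted $X$. Then $\pi V\pi^T=(\nabla^2\mathcal L^*(y))^{-1}$. By the arithmetic–geometric mean inequality, the nuclear norms satisfy

$$\|B^TV^{1/2}\|_1\ge\|\pi V^{1/2}\|_1\ge\frac{k\varrho}{8\sqrt m}.$$

By (F2b) and (F3), the pair $(b,\,cV^{1/2}O/\ln^Cm)$ is admissible for every orthogonal $O$. Choose $O$ to attain the nuclear norm.

By (5), and up to logarithmic factors, the two pairs give $\ell/\sqrt k$ and $\ell\sqrt{k/m}$. The larger is at least $\ell m^{-1/4}$, which proves the claim.

Now let $\bar v$ be the centroid of $Q\cap\mathcal B(0,1)$. Put $b=\mathbb Eu+\zeta\bar v$ and $t=C\sqrt{\ln(m/\zeta)}$. We show that $(b,G/(t\kappa_0))$ lies in the closed convex cone generated by the admissible pairs.

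Otherwise, separation gives $(x,B)$ with $\langle A,B\rangle\le\langle b',x\rangle$ for all admissible $(b',A)$, and

$$\langle G,B\rangle>t\kappa_0\langle b,x\rangle .$$

Taking $A=0$ shows $x\in Q^*$. A small perturbation puts $x$ in the interior and preserves both inequalities. The claim then gives $\mathbb EN_x(Bg)\le\kappa_0$.

A linear function that is nonnegative on a convex body is at most $m+1$ times its value at the centroid. Hence $\langle u,x\rangle\le(m+1)|u|\langle\bar v,x\rangle$. Writing $W=N_x(Bg)$, we obtain from Cauchy–Schwarz and (F3)

$$\begin{aligned}\langle G,B\rangle&\le\mathbb E[\langle u,x\rangle W]\\&\le t\kappa_0\langle\mathbb Eu,x\rangle+(m+1)\langle\bar v,x\rangle\big(\mathbb E[W^2\mathbf 1_{W>t\kappa_0}]\big)^{1/2}\le t\kappa_0\langle b,x\rangle .\end{aligned}$$

This is a contradiction.

By Carathéodory's theorem, every $(b',A)$ in the generated cone is a sum of at most $m^2+m$ admissible pairs. Therefore $\mathbb P\{tb'+Ag\notin Q\}\le(m^2+m)e^{-t^2}\le\zeta$. Fatou's lemma extends this bound to the closure. The theorem follows with $\kappa=t^2\kappa_0$. ∎

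### B. Stability and centering

If verification fails, then in the original coordinates

$$|x|^2+\|\hat M^{-1}\|\le C\rho^2\,\Psi(x,\hat M^{-1}). \tag{6}$$

To see this, consider the nonnegative convex function $t\mapsto\sum_if_i(x+ta)$. By Jensen's inequality its Gaussian mean is at most $\Psi$. It is at least its value at $1$ on one of the two half-lines ending at $1$, and likewise at $-1$. Both values are therefore at most $7\Psi$. So $\operatorname{dist}(z,\mathcal K_i)^2\le14\Psi$ for all $i$, while $|z|^2\ge|x|^2+|a|^2$. Failure of (2) now gives (6).

For the rest of such an iteration we use local coordinates, and rescale the $f_i$ so that $\Psi(x,I)=1$. Write $\Psi(z)=\Psi(z,I)$, $H(z)=H(z,I)$ and $\zeta_0=e^{-2\Lambda}$.

**Lemma 1 (Stability):** Let $|z-x|\le100T$ and $|z'-z|+\|\Sigma-I\|_F\le2\beta$. Then $\Psi(z',\Sigma)+\zeta_0$ is within a factor $1.1$ of $\Psi(z)+\zeta_0$. The same holds, in the semidefinite order, for $H(z',\Sigma)+\zeta_0I$ and $H(z)+\zeta_0I$. Moreover,

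$$\sum_i\big(|\nabla\Psi_i(z)|+\|H_i(z)\|_F\big)\le C\Lambda\big(\Psi(z)+e^{-\Lambda}\big). \tag{7}$$

*Proof:* Let $\phi$ be $f_i+\zeta_0$, or $\sum_if_i+\zeta_0$, or $\sum_ie^T\nabla^2f_i\,e+\zeta_0$ for a unit vector $e$. The Hessians exist almost everywhere because the gradients are Lipschitz.

For symmetric $\Delta$ with $|\xi|^2+\|\Delta\|_F^2\le1/16$, put

$$\omega(g)=\exp\!\big(\langle\xi,g\rangle-\tfrac12(g^T\Delta g-\operatorname{tr}\Delta)\big).$$

The ratio $\mathbb E[\phi(z+g)\omega]/\mathbb E\omega$ is the mean of $\phi$ under the Gaussian with covariance $(I+\Delta)^{-1}$ and center $z+(I+\Delta)^{-1}\xi$. Before rescaling, $f_i\le|\cdot|^2/2$ and $\nabla^2f_i\preceq I$. So (6) places this ratio in $[e^{-2\Lambda},e^{\Lambda}]$.

The logarithms of the numerator and the denominator are convex in $(\xi,\Delta)$, and the latter lies in $[0,1]$. Both thus have oscillation $O(\Lambda)$, and are $O(\Lambda)$-Lipschitz on the ball of half the radius. This proves the comparisons, since $\beta=c/\Lambda$. Differentiating at $(0,0)$ with $\phi=f_i+\zeta_0$ gives (7). ∎

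By (7), one sweep estimates $\Psi,\nabla\Psi,H$ at $z$ with error equal to a negligible multiple of $1+\Psi(z)$. From now on we assume that all sum estimates succeed.

**Lemma 2 (Centering):** In $T^{2/3}\Lambda^C$ sweeps the agents can find a common $x'$ with $|x'-x|\le2T$ and correctly report one of the following.

- *Descent:* $\Psi(x')\le1-\gamma/12$.
- *Balance:* $1/2\le\Psi(x')\le1+\text{negligible}$, and $|\nabla\Psi(x')|\le2\gamma/T$.

*Proof:* For $\mu\in[\gamma/(2T^2),1/T^2]$, let $\Phi=\Psi+\frac\mu2|\cdot-x|^2$. Let $z^*$ be its minimizer and $\operatorname{gap}(\mu)=1-\Phi(z^*)$. Put $\tau=T^{-2/3}$ and $\lambda=\tau^2/((1+2\tau)\mu)$.

*Step 1: minimization over a small ball.* Let $\Phi_y=\Phi+|\cdot-y|^2/(2\lambda)$, with $y$ and $z_0$ within $50T$ of $x$. We approximate the minimizer $z^\circ$ of $\Phi_y$ on $\mathcal B(z_0,\beta)$.

Temporarily add $\frac\omega2|\cdot-z_0|^2$, where $\omega=\sqrt{\varepsilon_0}(1+\hat\Psi(z_0))$. Let $A$ be the estimated Hessian of the resulting function at $z_0$. By Lemma 1, its Hessian lies between $A/2$ and $2A$ throughout the ball. Repeatedly replace the iterate $z$ by the minimizer over the ball of

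$$z'\mapsto\langle\hat\nabla,z'-z\rangle+\|z'-z\|_A^2,$$

where $\hat\nabla$ is the estimated gradient at $z$. Compare with the point one quarter of the way to the constrained optimum. This shows that each step multiplies the optimality gap by at most $3/4$, up to an additive $O(\omega)$. After $O(\Lambda)$ sweeps, $\Phi_y(z)-\Phi_y(z^\circ)=O(\omega)$.

Write $\nabla\Phi_y(z^\circ)=-\nu(z^\circ-z_0)$, where $\nu\ge0$ is the multiplier of the ball constraint. Strong convexity and convexity give, respectively,

$$\Phi_y(z)-\Phi_y(z^\circ)\ge\tfrac12(\nu+\mu)|z-z^\circ|^2,\qquad \Phi_y(z^\circ)\le\Phi_y(x)+\nu\beta|z^\circ-x| .$$

The second inequality and Lemma 1 give $\omega\le\sqrt{\varepsilon_0}(1+\nu)(m\Lambda)^C$. The first then shows that $|z-z^\circ|$ is negligible.

*Step 2: proximal points.* Let $y^+$ be the global minimizer of $\Phi_y$. If it lies outside the ball, then $\langle z^\circ-z_0,y^+-z^\circ\rangle\ge0$, so

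$$|z^\circ-y^+|^2\le|z_0-y^+|^2-\beta^2 .$$

Start at $y$ and repeat Step 1 until a move is shorter than $\beta/2$. This finds $y^+$ up to negligible error, using $O(1+|y^+-y|^2/\beta^2)$ balls.

*Step 3: acceleration.* Suppose $\operatorname{gap}(\mu)\le\mu T^2$. Starting from $x_0=v_0=x$, set

$$y_k=\frac{(1+\tau)x_k+\tau v_k}{1+2\tau},\qquad x_{k+1}=y_k^+,\qquad v_{k+1}=x_{k+1}+\frac{x_{k+1}-x_k}{\tau}.$$

With $r_k=\nabla\Phi(x_{k+1})$, we have $x_{k+1}=y_k-\lambda r_k$ and

$$v_{k+1}-v_k=\tau(x_{k+1}-v_{k+1})-\tau r_k/\mu .$$

Let $\mathcal E_k=\Phi(x_k)-\Phi(z^*)+\frac\mu2|v_k-z^*|^2$, so that $\mathcal E_0\le2\mu T^2$. Apply convexity between $x_{k+1}$ and $x_k$, and strong convexity between $x_{k+1}$ and $z^*$. This yields

$$(1+\tau)\mathcal E_{k+1}\le\mathcal E_k-\frac\mu2\big(\tau|x_{k+1}-v_{k+1}|^2+|v_{k+1}-v_k|^2\big)\le\mathcal E_k-\frac{\tau^2|r_k|^2}{4\mu}.$$

Hence $O(\Lambda/\tau)$ steps locate $z^*$ up to negligible error, and $\sum_k|y_k^+-y_k|^2\le8\tau^2T^2$. All points used stay within $50T$ of $x$.

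Since $\Phi(x_k)=O(1)$, (7) shows that a negligible error in $y_k^+$ changes $\mathcal E_{k+1}$ negligibly. These conclusions therefore persist with estimated sums. The total number of balls is

$$O(\Lambda/\tau+\tau^2T^2/\beta^2)=O(T^{2/3}\Lambda^2).$$

*Step 4: choice of $\mu$.* Start with $\mu=T^{-2}$, for which the hypothesis of Step 3 holds because $\Phi\ge0$. Run Step 3 and estimate the gap. If the estimate is at least $\mu T^2/5$, report descent. This is correct because $\mu T^2\ge\gamma/2$.

Otherwise $\operatorname{gap}(\mu)\le\mu T^2/4$. Testing the midpoint between $x$ and the minimizer for $\mu/2$ shows that $\operatorname{gap}(\mu/2)\le2\operatorname{gap}(\mu)$. So if $\mu T^2>\gamma$, we may halve $\mu$ and repeat.

If instead $\mu T^2\le\gamma$, report balance. In that case $|z^*-x|\le\sqrt2\,T$ and $\Psi(z^*)\ge1-2\gamma$. Also $|\nabla\Psi(z^*)|=\mu|z^*-x|\le\sqrt2\,\gamma/T$. ∎

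### C. The dual certificate

For a displacement $h_j$ in the range of $V_j$, call $\eta_j=|V_j^{-1/2}h_j|$ its *intrinsic length*.

**Lemma 3 (Certificate):** The map $\mathcal A$ is monotone and commutes with linear changes of coordinates. Equation (4) has a unique solution $M\succ0$. If $M'\preceq\mathcal A(M')$, then $M'\preceq M$, and similarly with both inequalities reversed. Furthermore:

(a) $\|v\|_M\le\langle s,v\rangle$ for all $v\in\mathcal K$.

If $S_j\preceq e^\Lambda M$ for all $j$, then also:

(b) $\mathcal A(tM)\preceq t^{1-1/(2\Lambda)}M$ for $t\in[1,4]$, with the reverse inequality for $t\in[1/4,1]$.

(c) Suppose the means are moved by intrinsic lengths $\eta_j\le\eta$, where $\sum_jw_j\eta_j^2\le\eta^2$ and $\eta\le\Lambda^{-2}$. The new solution $M'$ satisfies
$$\|M^{-1/2}M'M^{-1/2}-I\|_F\le C\Lambda^{3/2}\eta .$$

*Proof:* We have

$$\mathcal A(M)=\sum_jw_j\int_0^1\big(M-M(M+tV_j)^{-1}M\big)\frac{dt}t. \tag{8}$$

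The bracket is the parallel sum of $M$ and $tV_j$, which is monotone and respects congruences. Because the public piece has full rank, $\mathcal A(tM)/t$ decreases strictly in $t$, with all eigenvalues going from $\infty$ to $0$. Monotone iteration from a small multiple of $I$ therefore gives a solution.

Suppose $M_1\preceq\mathcal A(M_1)$ and $M_2\succeq\mathcal A(M_2)$, and let $t$ be minimal with $M_1\preceq tM_2$. If $t>1$, then $M_1\preceq\mathcal A(tM_2)\prec tM_2$, a contradiction. This proves comparison and uniqueness. We now take $M=I$.

(a) Each piece is supported in $\{u:\langle u,v\rangle\ge0\}$. By $\ln(1+t)\le\sqrt t$ and (F2a),

$$|v|^2\le\sum_jw_j\,v^TV_j^{1/2}v\le|v|\sum_jw_j|V_j^{1/2}v|\le|v|\langle s,v\rangle .$$

(b) By (F2d), $V_j\preceq S_j$. Also

$$p(a)\le\ln(1+a)\le2\Lambda\,p(a)\qquad(0\le a\le4e^\Lambda). \tag{9}$$

So for each eigenvalue $a$ of $V_j$, the derivative of $\ln[t\ln(1+a/t)]$ with respect to $\ln t$ is at most $1-1/(2\Lambda)$. Integrating gives (b).

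(c) Move each mean at constant velocity $h_j$ for unit time. This is possible by (F2a). Let $Y_j$ be the centered and whitened random vector of the piece. Differentiating the tilt gives

$$\dot V_j=V_j^{1/2}Z_jV_j^{1/2},\qquad Z_j=\mathbb E\big[\langle V_j^{-1/2}h_j,Y_j\rangle Y_jY_j^T\big].$$

By (F2c) and Cauchy–Schwarz, $\|Z_j\|_F\le C\sqrt\Lambda\,|V_j^{-1/2}h_j|$. The logarithm of the intrinsic speed changes at rate at most $\|Z_j\|/2$, so the speed remains at most $2\eta_j$. Thus $\sum_jw_j\|Z_j\|_F^2\le C\Lambda\eta^2$.

At each instant use coordinates in which the current solution is $I$. Put $P_j=p(tV_j)$ and $W_j=P_j-P_j^2$. Differentiating (8) gives

$$\dot M=\sum_jw_j\int_0^1P_j\dot MP_j\frac{dt}t+E,\qquad E=\sum_jw_j\int_0^1W_j^{1/2}Z_jW_j^{1/2}\frac{dt}t .$$

Direct integration gives $\int_0^1P_j\,dt/t=\ln(I+V_j)$ and $\int_0^1W_j\,dt/t=p(V_j)$.

While the solution is within a factor $2$ of its starting value, (9) gives

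$$\sum_jw_j\int_0^1P_j^2\,\frac{dt}t\preceq\Big(1-\frac1{2\Lambda}\Big)I .$$

For symmetric $\Delta$ we have $0\le\operatorname{tr}(P_j\Delta P_j\Delta)\le\operatorname{tr}(P_j^2\Delta^2)$. So the self-adjoint operator acting on $\dot M$ has norm at most $1-1/(2\Lambda)$. This justifies the implicit differentiation and gives $\|\dot M\|_F\le2\Lambda\|E\|_F$.

Applying Cauchy–Schwarz entrywise in an eigenbasis of $V_j$,

$$\Big\|\int_0^1W_j^{1/2}\Delta W_j^{1/2}\frac{dt}t\Big\|_F^2\le\|p(V_j)^{1/2}\Delta\,p(V_j)^{1/2}\|_F^2\le\operatorname{tr}(p(V_j)\Delta^2).$$

Since $\sum_jw_jp(V_j)\preceq I$, it follows that $\langle E,\Delta\rangle\le(\sum_jw_j\|Z_j\|_F^2)^{1/2}\|\Delta\|_F$. Hence $\|\dot M\|_F\le C\Lambda^{3/2}\eta$. This is small, so the solution never leaves the factor-$2$ range, and integration proves (c). ∎

### D. Proof of Theorem 2

*Proof of the first statement.* The shared variables depend only on flooded data, so all agents hold the same values. A point is returned only after every agent has checked (2).

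*Proof of the second statement.* Let $s_0$ be the initial dual vector. Initially $|s_0|\le C\sqrt m$, the matrix $M$ is within a constant factor of $I$, and $\Psi\le Cnm$. We show that each of the first $\lceil20\Lambda/\gamma\rceil$ iterations, unless it returns, has three properties:

- **(P1)** It ends with $\hat M=M$ up to negligible relative error.
- **(P2)** It multiplies $\langle s,v\rangle$ by at most $1+\text{negligible}$, for every $v\in\mathcal K$.
- **(P3)** It multiplies $\Psi(x,\hat M^{-1})$ by at most $1-\gamma/20$.

Assume this for the earlier iterations. Lemma 3(a) gives $\|v\|_M\le2\langle s_0,v\rangle$ on $\mathcal K$. This cone contains $(\theta^*+e,1)$ whenever $|e|\le r/2$. So, in the original coordinates,

$$\|\hat M\|\le Cm\rho^2,\qquad\|\hat M^{-1}\|\ge c/m. \tag{10}$$

Every private $S_j$ is bounded by the matrix $\hat M$ in use at its creation. If verification fails, (6) gives $\|\hat M^{-1}\|\le C\rho^2nm$. Hence $S_j\preceq e^\Lambda M/100$ for all $j$, and Lemma 3 applies throughout the iteration.

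Centering and scaling leave the pieces unchanged, so for them only (P3) needs proof. It is immediate in the descent case. In the balance case, let $\Psi$ and $H$ denote the values at the new center.

*Scaling.* Here $\operatorname{tr}H\le1.01\Psi$ and $\|\gamma I\|_F=\beta$. By homogeneity and Lemma 1,

$$\Psi\big(x/\sqrt{1+\gamma},I\big)=\frac{\Psi(x,(1+\gamma)I)}{1+\gamma}\le\frac{1+0.6\gamma}{1+\gamma}\Psi\le(1-\gamma/3)\Psi .$$

*Cut: existing pieces.* Here $\|H\|_F\ge0.9\Psi/\sqrt m$, and $h$ equals $\|H\|_F$ up to negligible relative error. Balance gives $|\hat\xi|\le C\Lambda\beta^2\kappa/T$. By (9), $I/(3\Lambda)\preceq N\preceq2I$.

Put $y=\hat N^{-1}\hat\xi$. The squared intrinsic length of $p(V_j)y$ is at most $y^Tp(V_j)y$. So Lemma 3(c) applies with $\eta=2|y|\le C\beta/\Lambda^2$. After the means have moved, the solution $M'$ satisfies

$$\|M'-I\|_F\le\beta/200. \tag{11}$$

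*Cut: new pieces.* By (6), $\mathbb E|u_i|^2\le C\rho^2$. Hence Theorem 1 and (3) show that $\sum_ib^i+\nabla\Psi$ is negligible. They also show that $b^i+H_ig/\kappa\in\mathcal K_i^*$, except with probability $e^{-8\Lambda}$.

Since $\lambda_l^2\Pi_{il}\preceq H_i^2$, the vector $\lambda_l\Pi_{il}g$ is the midpoint of two vectors each distributed as $H_ig$. By convexity, each new piece is therefore conditioned on an event of probability at least $1-2e^{-8\Lambda}$. The effect of conditioning on means and covariances is negligible, even after summing over all agents.

Each new piece of agent $i$ thus contributes essentially $\beta\kappa b^i/h$ to $s$. The total is $\xi$, up to a negligible vector. The existing pieces contribute the change $-N\hat N^{-1}\hat\xi$. So the net change $e$ of $s$ is negligible in local coordinates. For $v\in\mathcal K$, Lemma 3(a) gives

$$|\langle e,v\rangle|\le2|e|\,\|v\|_M\le2|e|\langle s,v\rangle,$$

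which is (P2).

Let $\mathcal A_{\rm new}$ be the part of (4) due to the new pieces. The matrix $\sum_{i,l}2^{-l}\Pi_{il}$ lies between $H/(2h)-e^{-\Lambda}I$ and $H/h$. Using (11) and $\ln2>0.69$, we get

$$\mathcal A_{\rm new}(M')\succeq\frac{\beta H}{4h}-e^{-\Lambda}I,\qquad \mathcal A_{\rm new}(2M')\preceq1.1\beta I .$$

Let $M_+$ be the solution with all pieces. Comparison gives $M_+\succeq M'$, and monotonicity then gives

$$M_+\succeq M'+\mathcal A_{\rm new}(M'). \tag{12}$$

Lemma 3(b) and $\beta=c/\Lambda$ show that the full map sends $2M'$ below $2M'$. Hence $M_+\preceq2M'$, and the final iteration of step (iv) starts within a factor $4$ of $M_+$.

Let $t\ge1$ be minimal with $M_+/t\preceq\hat M\preceq tM_+$. By monotonicity and Lemma 3(b), each update multiplies $\ln t$ by at most $1-1/(2\Lambda)$, up to negligible additive error. The error is negligible because the summands of $\mathcal A$ are positive semidefinite with bounded total. This proves (P1).

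By (11) and (12), the new shared matrix satisfies

$$\hat M_+^{-1}\preceq I-\frac{\beta H}{4h}+\Delta,\qquad\|\Delta\|_F\le\beta/50 .$$

Along the segment from $I$ to the right-hand side, Lemma 1 keeps the Hessian between $0.9H-\zeta_0I$ and $1.1H+\zeta_0I$. Integrate $\partial\Psi/\partial\Sigma$ along this segment and use monotonicity in $\Sigma$. The result is

$$\Psi(x,\hat M_+^{-1})\le\Psi-\beta\|H\|_F/12\le(1-\gamma/14)\Psi,$$

which proves (P3).

*Counting sweeps.* By (6) and (10), verification can fail only if $\Psi\ge c/(m\rho^2)$. Since initially $\Psi\le Cnm$, (P3) forces termination within $20\Lambda/\gamma=O(\sqrt m\,\Lambda^2)$ iterations. Each takes at most $T^{2/3}\Lambda^C$ sweeps. The total is

$$\sqrt m\,\kappa^{2/3}\Lambda^{O(1)}=m^{1/2+1/6}\Lambda^{O(1)}=d^{2/3}\Lambda^{O(1)} .$$

The run estimates $(m\Lambda)^{O(1)}$ scalar sums, each failing with probability at most $e^{-2\Lambda}$. The total failure probability is below $\delta/2$.

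*Proof of the third statement.* In the normalized local coordinates, every summand has magnitude at most $e^{O(\Lambda)}$. Summands below $e^{-3\Lambda}$ can be dropped with negligible total error. Except with probability $\delta/2$, all exponential variables drawn then lie between $e^{-O(\Lambda)}$ and $e^{O(\Lambda)}$. We clip them to this range and round them to powers of $1+\varepsilon_0$, which takes $O(\Lambda)$ bits each. Rounding changes the relative errors only by a constant factor. A message carries $O(m^2\Lambda/\varepsilon_0^2)$ such numbers.

*Proof of the fourth statement.* The sampled sets contain the $\Theta_i$, so they satisfy Assumption 2. Let $N_s$ be the sample size per agent, and put $p_i(\theta)=\mathbb P\{\theta\notin\Theta_i(q)\}$. A fixed $\theta$ with $\sum_ip_i(\theta)>\varepsilon$ passes all samples with probability

$$\prod_i(1-p_i(\theta))^{N_s}\le e^{-N_s\varepsilon}.$$

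A union bound over $\mathcal N$ shows that no such net point passes, except with probability $\delta$. The output lies in $\mathcal N$ and passes all samples. Its joint violation probability is at most $\sum_ip_i(\theta_{\rm sol})\le\varepsilon$. ∎

**Remark 3 (Extension to optimization):** Suppose the agents share a convex, $1$-Lipschitz cost, and let $0<\eta\le R$. Within $\Theta\cap\mathcal B(0,R)$, the set of $\eta$-optimal points contains a ball of radius $r\eta/(2R)$. Bisection on the cost level therefore finds a feasible point within $2\eta$ of the optimum over $\Theta\cap\mathcal B(0,R)$. The bound remains $\tilde O(d^{2/3})$ sweeps, with $R/\eta$ added inside the logarithm.

## V. EXAMPLE: THE SEMIDEFINITE CONE

The exponent in Theorem 1 cannot be lowered. Let $Q$ be the cone of positive semidefinite matrices of order $k+1$, so that $m=(k+1)(k+2)/2$. Using only $k$ Gaussian coordinates, let

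$$u(g)=\begin{pmatrix}1\\g\end{pmatrix}\begin{pmatrix}1\\g\end{pmatrix}^{T}.\qquad\text{Then}\qquad\mathbb Eu=I,\qquad Gg=\begin{pmatrix}0&g^T\\g&0\end{pmatrix}.$$

Here $\mathbb E\|u\|_F^2=O(k^2)$. Apply Theorem 1 to the normalized field with $\zeta=c/k$, and scale back. The center then satisfies $b\preceq2I$. Hence $b+Gg/\kappa\succeq0$ forces $|g|\le2\kappa$. For this to have probability at least $1/2$, we need $\kappa\ge c\sqrt k$, which is of order $m^{1/4}$.

This example limits Theorem 1 only. It is not a lower bound for distributed algorithms.

## VI. CONCLUSION

Strictly feasible convex problems, with arbitrary uncertain constraints, can be solved over directed, time-varying networks in $\tilde O(d^{2/3})$ sweeps. This requires synchronized rounds, messages of polynomial length and unrestricted local computation. Under these conditions, the linear dependence on dimension of cutting-plane methods is not inherent.

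We have not proved a matching lower bound. It remains open here whether the exponent $2/3$ can be lowered to the value $1/2$ known for polytopes with few facets, and whether the local steps can be made efficient.
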